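# The maximum bias of truncated maximum likelihood regression

Claude

*Autonomous unpublished manuscript*

**Running title.** Bias of truncated regression.

**Key words.** Maximum bias curve, reweighted least squares, S-estimator, cut-off value, asymmetric errors.

**AMS classification.** Primary 62F35; secondary 62J05.

## Abstract

The truncated maximum likelihood (TML) estimator discards the observations that are unlikely under an initial S-estimate and refits the model to the others. Raising the cut-off improves efficiency and preserves the breakdown point. We ask how far it can be raised before the maximum bias of the slopes changes. For Gaussian errors and carriers, an unknown intercept, and the 50% biweight S-estimator with tuning constant $k=1.548$, we find a sharp threshold. With a cut-off $u\ge k$, the two estimators have exactly the same maximum bias at every contamination fraction below one half if and only if $u\le u^*\approx3.97$. The efficiency can thus be raised from 28.7% to more than 99.8% with no change in the bias curve. We also consider smooth, strictly log-concave errors, carriers with an exponential moment, and cut-offs that reject only observations of maximal S-loss. Truncation then never lowers the maximum bias. For small contamination, it strictly raises the bias whenever the S-loss is not centered at the mode of the errors. An S-loss defined on the likelihood scale removes this effect to first order, for an explicit range of cut-offs.

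## 1 Introduction

A common way of making a high breakdown point regression estimate efficient is to delete the observations with large residuals and to refit. Rousseeuw and Leroy (1987) recommend this with least squares as the final fit. Marazzi and Yohai (2004) extend the procedure to asymmetric errors. Their TML-estimator starts from an S-estimate (Rousseeuw and Yohai, 1984), rejects the observations of small likelihood, and ends with maximum likelihood. They prove that the breakdown point is preserved. This guarantees a finite bias, but it does not tell us how much bias is paid for the added efficiency.

Maximum bias curves are known for estimators that minimize a robust scale of the residuals (Martin, Yohai and Zamar, 1989; Berrendero and Zamar, 2001). The TML-estimator is not of this kind, because the contamination acts both on the selection of the observations and on the final fit. Rousseeuw and Croux (1994) treat stepwise estimators of location and scale. For regression, Gervini and Yohai (2002) compute numerically the bias of a reweighted least median of squares estimator under point mass contaminations, and find it close to that of the initial estimator. We know of no exact maximum bias curve for a reweighted regression estimator over a full contamination neighborhood.

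Other methods have been compared with the 50% biweight S-estimator at the Gaussian model. Berrendero, Mendes and Tyler (2007) obtain a constrained M-estimator with efficiency 61.1% whose maximum bias is never larger. They also find that the 95% efficient MM-estimator has a uniformly larger one. For an MM-estimate computed from the S-estimate, Maronna, Martin and Yohai (2006, Section 5.9) give 85% as an efficiency at which the two biases agree; see also Maronna and Yohai (2015).

We show that, at the Gaussian model, simple deletion and refitting reaches an efficiency of 99.87% with exactly the slope bias curve of this S-estimator, and that no larger cut-off preserves the curve. The reason is that the two stages are vulnerable to different outliers. The S-estimate is most affected by outliers that it fits well, while the refit is moved by outliers with large residuals. Below the threshold, contamination is always better spent on the first stage. With asymmetric errors this balance can fail, because the S-loss and the likelihood disagree about which residual is a perfect fit. All our comparisons are with the initial estimator; projection estimators (Maronna and Yohai, 1993) can have a smaller maximum bias.

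Sections 2 and 3 describe the models and the estimators. Section 4 contains the theorems. Section 5 gives Gaussian efficiencies, and Section 6 treats Log-Weibull errors. The Appendix contains the proofs.

## 2 Models and notations

Let
$$y=\mu+\mathbf x^T\boldsymbol\theta+\sigma e,\qquad \mathbf x\in R^p,\quad p\ge1,$$
where $e$ is independent of $\mathbf x$ and has density $f$. Intercept, slopes and scale are all unknown. Put $\rho(z)=\ln f(0)-\ln f(z)$ and $\psi=\rho'$. By equivariance we take $\mu=0$, $\boldsymbol\theta=\mathbf 0$, $\sigma=1$ and standardize the carriers. We assume the following.

**A1.** $\rho$ is twice continuously differentiable, $\psi(0)=0$, and $0<\rho''(z)\le C\exp(C|z|)$ for some $C$.

**A2.** $\mathbf x$ has a density, mean zero and identity covariance matrix, and $E\exp(h|\mathbf x|)<\infty$ for some $h>0$.

In the *Gaussian model*, $\mathbf x$ and $e$ are both standard normal. *Log-Weibull errors* have $\rho(z)=\exp(z)-1-z$. The letter $Z$ denotes a standard normal variable, with density $\phi$ and cdf $\Phi$.

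Let $H_0$ be the model distribution of $(\mathbf x,y)$ and $E_0$ the corresponding expectation. For $0<\varepsilon<1/2$, let $\mathcal H_\varepsilon$ be the set of distributions $H=(1-\varepsilon)H_0+\varepsilon Q$, with $Q$ arbitrary.

## 3 Definition of the estimators

**3.1 The initial estimator.** We use a loss function $\chi$ with the following properties.

**A3.** $\chi:R\to[0,1]$ is twice continuously differentiable and equals 1 outside a bounded interval. It vanishes at a single point $a_0$, with $\chi''(a_0)>0$ and $(z-a_0)\chi'(z)\ge0$. Moreover, $E\chi(e)=1/2$ and $E\chi'(e)=0$.

The S-estimate $(m,\mathbf t,s)$ at $H$ minimizes $s>0$ subject to $E_H\chi((y-m-\mathbf x^T\mathbf t)/s)\le1/2$. Writing $r=(y-m-\mathbf x^T\mathbf t)/s$, we have
$$\tfrac12=E_H\chi(r)\le E_H\chi\big((y-m'-\mathbf x^T\mathbf t')/s\big)\quad\text{for all }(m',\mathbf t').\tag{1}$$
If there are several solutions, our results hold for any selection. Integration by parts gives
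$$A:=E\chi''(e)=E[\chi'(e)\{\psi(e)-\psi(a_0)\}]>0 .$$

The corrected S-estimator of Marazzi and Yohai (2004) uses the shifted biweight
$$\chi(z)=1-\{1-(z-a_0)^2/k^2\}_+^3 .\tag{2}$$
The constants are $a_0=0$, $k=1.54764$ for Gaussian errors, and $a_0=-0.135$, $k=1.718$ for Log-Weibull errors. We also consider the *biweight on the likelihood scale*,
$$\chi(z)=1-\{1-\rho(z)/\eta_0\}_+^3,\tag{3}$$
where $\eta_0$ is determined by $E\chi(e)=1/2$. Here $a_0=0$. The condition $E\chi'(e)=0$ is automatic, because $\chi'f$ is $\rho'$ times a function of $\rho$. For Gaussian errors, (2) and (3) coincide.

**3.2 The TML-estimator.** Given $\eta>0$, let $l<0<u$ solve $\rho(z)=\eta$, and let $w=1(l<r<u)$. We require that only observations of maximal loss be rejected.

**A4.** $\chi=1$ outside $(l,u)$.

For Gaussian errors and the loss (2), this means $u\ge k$. The TML-estimate minimizes
$$\frac{E_H[w\,\rho((y-\mu-\mathbf x^T\boldsymbol\theta)/\sigma)]}{E_Hw}+\beta\ln\sigma,\qquad \beta=E[e\psi(e)\mid l<e<u]>0 .\tag{4}$$
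This function is lower semicontinuous, strictly convex and coercive in $(\mu/\sigma,\boldsymbol\theta/\sigma,1/\sigma)$, so it has a unique minimizer. We denote the slope of the minimizer by $\mathbf T$. The maximum biases of the initial and final slopes are
$$B_S(\varepsilon)=\sup_{H\in\mathcal H_\varepsilon}|\mathbf t|,\qquad B_T(\varepsilon)=\sup_{H\in\mathcal H_\varepsilon}|\mathbf T| .$$

## 4 Robustness properties

**4.1 A general lower bound.**

**Theorem 1.** Under A1–A4, $B_T(\varepsilon)\ge B_S(\varepsilon)$ for all $0<\varepsilon<1/2$.

*Remark 1.* In the simulations of Marazzi and Yohai (2004), truncation lowers the largest mean squared error. Their outliers have a fixed, moderate leverage, whereas the proof of Theorem 1 lets the leverage grow.

**4.2 The Gaussian model.** Let $\chi$ be the biweight (2), and put
$$c=k/\sqrt3,\qquad G(\lambda)=E\chi(\sqrt\lambda Z),\qquad K(u)=E[Z^2\,1(|Z|<u)].$$
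Then $c=0.89353$ and $A=2G'(1)=0.38935$. Define $\lambda_1<1<\lambda_2$ by
$$G(\lambda_1)=\frac{1/2-\varepsilon}{1-\varepsilon},\qquad G(\lambda_2)=\frac{1/2}{1-\varepsilon}.$$
The function $4K(u)-A\{(u-c)^2+c^2\}$ is concave on $[k,\infty)$, positive at $k$ and at 3.96, and negative at 3.98. Hence the equation
$$A\{(u-c)^2+c^2\}=4K(u)\tag{5}$$
has a single root $u^*$ in $[k,\infty)$. Its value is $u^*\approx3.97$.

**Theorem 2.** Consider the Gaussian model and the loss (2).

(a) If $k\le u\le u^*$, then
$$B_T(\varepsilon)=B_S(\varepsilon)=(\lambda_2/\lambda_1-1)^{1/2}\qquad\text{for all }0<\varepsilon<1/2 .$$
The same holds if the cut-off is any function of $H$ with values in $[k,u^*]$.

(b) If $u>u^*$, then $\liminf_{\varepsilon\to0}B_T(\varepsilon)/B_S(\varepsilon)>1$.

*Remark 2.* The expression for $B_S$ is due to Martin, Yohai and Zamar (1989); the intercept is treated by Berrendero and Zamar (2001). The statements about $B_T$ are the new part.

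*Remark 3.* Part (a) covers the customary choice $u=2.5$. It also covers the adaptive cut-offs of Gervini and Yohai (2002) and Marazzi and Yohai (2004), with lower bound 2.5 and the present initial estimator, provided that they are capped at $u^*$.

**4.3 General errors.** Define
$$K=\int_l^u\psi^2f\,dz,\qquad M(r)=\max_z\,(r-z)\psi(z),\qquad \kappa=\sup_{l<r<u}\Big\{\frac AK M(r)-\chi(r)\Big\}.$$
Taking $r=a_0$ shows that $\kappa\ge0$. For Gaussian errors, $K=K(u)$ and $M(r)=r^2/4$. The quantity $M(r)$ bounds the pull on the final fit of a retained outlier with residual $r$, whatever its leverage.

**Theorem 3.** Under A1–A4, as $\varepsilon\to0$:

(a) $B_S(\varepsilon)^2\sim2\varepsilon/A$, and $\limsup B_T(\varepsilon)/B_S(\varepsilon)\le(1+\kappa)^{1/2}$.

(b) If $a_0\ne0$, then $\liminf B_T(\varepsilon)/B_S(\varepsilon)>1$.

(c) If $\chi$ is given by (3) and $A\max\{\eta_0,M(l),M(u)\}\le K$, then $B_T(\varepsilon)/B_S(\varepsilon)\to1$.

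*Remark 4.* The order $\sqrt\varepsilon$ of $B_S$ is familiar; see Yohai and Zamar (1997). By (b), Theorem 2(a) has no analogue for the loss (2) when $a_0\neq0$, whichever cut-off satisfying A4 is used.

## 5 Numerical results

Put $\alpha=2\Phi(u)-1$ and $\gamma=2u\phi(u)$. The influence function in Theorem 2 of Marazzi and Yohai (2004) gives the Gaussian efficiency of the TML slopes as
$$\alpha^2/(\alpha+\gamma+\gamma^2v_S),$$
where $v_S\approx3.49$ is the asymptotic variance of the S-estimator.

| Estimator | S | $u=2$ | $u=2.5$ | $u=3$ | $u=3.5$ | $u=u^*$ |
|---|---|---|---|---|---|---|
| Efficiency (%) | 28.7 | 68.3 | 88.5 | 96.9 | 99.3 | 99.87 |

Table 1. Gaussian efficiencies of six estimators that have the same maximum bias curve.

These are asymptotic efficiencies. Equality of the maximum biases does not imply equal bias at each particular contamination.

## 6 Example

Consider Log-Weibull errors with the cut-offs $l=-4.5277$ and $u=1.8554$ of Marazzi and Yohai (2004). Numerical evaluation gives $K\approx0.919$, $M(l)\approx2.36$ and $M(u)\approx1.52$.

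For the loss (2) we find $A\approx0.364$ and $\kappa\approx0.002$. The excess bias in Theorem 3(b) is therefore positive but, in the limit, no more than about 0.1%. For the loss (3) we find $\eta_0\approx1.40$ and $A\approx0.374$. Then $AM(l)\approx0.88<K$, and Theorem 3(c) applies.

## Appendix

Let $\Gamma(m,\mathbf t,s)=E_0\chi((y-m-\mathbf x^T\mathbf t)/s)$ and $\Gamma_0(s)=\min_m\Gamma(m,\mathbf 0,s)$. By independence, $\Gamma(m,\mathbf t,s)\ge\Gamma_0(s)$.

The derivative of $\Gamma(m,\mathbf 0,s)$ in $m$ is $-\int\chi'(z)f(m+sz)\,dz$. After division by $f(m+sa_0)$ it is strictly increasing in $m$, by strict log-concavity. Thus $\Gamma(\cdot,\mathbf 0,s)$ decreases strictly up to a point $m_s$ and then increases strictly. By A3, $m_1=0$.

Since $\Gamma_0(s)=\min_mE\chi(a_0+(e-m)/s)$, the function $\Gamma_0$ decreases continuously and strictly from 1 to 0. Define $\bar s$ by $(1-\varepsilon)\Gamma_0(\bar s)+\varepsilon=1/2$. For $H\in\mathcal H_\varepsilon$, the S-estimate satisfies
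$$s\le\bar s,\qquad(1-\varepsilon)\Gamma(m,\mathbf t,s)\le1/2 .\tag{6}$$
These inequalities define a compact set, which also shows that the S-estimate exists.

**Lemma 1.** If $s^*<\bar s$ and $(1-\varepsilon)\Gamma(m^*,\mathbf t^*,s^*)\le1/2$, then $\mathbf t\to\mathbf t^*$ and $\mathbf T\to\mathbf t^*$ along some sequence in $\mathcal H_\varepsilon$.

**Proof.** Under $Q$, let $\mathbf x/L$ be standard normal and $y=m^*+\mathbf x^T\mathbf t^*+a_0s^*$. We let $L\to\infty$. The triple $(m^*,\mathbf t^*,s^*)$ is feasible, so $s\le s^*$ and
$$\varepsilon E_Q\chi(r)\le1/2-(1-\varepsilon)\Gamma_0(s^*)<\varepsilon .$$
By A4, $Q(w=1)\ge\pi$ for some $\pi>0$ that does not depend on $L$. Under $Q$, the variable $sr$ is normal with standard deviation $L|\mathbf t-\mathbf t^*|$, and it lies in a fixed bounded interval with probability at least $\pi$. Hence $\mathbf t-\mathbf t^*=O(1/L)$.

At the initial fit, (4) is at most $\eta+\beta\ln s$. Choose $C_1,C_2>0$ with $\rho(z)\ge C_1|z|-C_2$. The minimizer $(\mu,\mathbf T,\sigma)$ of (4) then satisfies
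$$C_1E_H[w|y-\mu-\mathbf x^T\mathbf T|]\le\sigma\{C_2+\eta-\beta\ln(\sigma/s)\}\le C_3\bar s .$$
By Markov's inequality, the final residual lies in a fixed bounded interval with $Q$-probability at least $\pi/2$. As before, $\mathbf T-\mathbf t^*=O(1/L)$. The constants are uniform over a compact range of cut-offs. ∎

**Proof of Theorem 1.** Let $(m,\mathbf t,s)$ satisfy (6) with $\mathbf t\ne\mathbf 0$, and let $0<h<1$. Conditioning on $\mathbf x$ gives
$$\Gamma(m_s+h(m-m_s),h\mathbf t,s)<\Gamma(m,\mathbf t,s).$$
The inequality persists when $s$ on the left is slightly reduced. Lemma 1 gives $B_T\ge h|\mathbf t|$, and we let $h\to1$. ∎

The next two lemmas concern the Gaussian model, the loss (2), and $k\le u\le u^*$. Write $\chi(z)=g(z^2)$. The function $g'$ is nonincreasing and log-concave, and it vanishes beyond $k^2$. In particular, $G$ is concave. Put $P^*=c(u-c)/2$.

**Lemma 2.**

(i) If $0\le P\le P^*$ and $|z|\le u$, then $\{z+P\chi'(z)\}^2\le u^2\chi(z)$.

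(ii) $0<(u^2-4P^*)A\le4K(u)$ and $P^*A\le0.54\,K(u)$.

(iii) If $\lambda_1\le\lambda\le\lambda_2$ and $\bar\lambda=\max(\lambda,1)$, then
$$G(\lambda_2)-G(\lambda)\le G'(\bar\lambda)(\lambda_2-\lambda),\qquad\frac{G'(\bar\lambda)}{K(u/\sqrt\lambda)}\le\frac A{2K(u)} .$$

**Proof.** (i) The case $|z|\ge k$ is clear. Otherwise put $v=1-z^2/k^2$, so that $\chi(z)=z^2(1+v+v^2)/k^2$ and $\chi'(z)=2zv^2/c^2$. We have
$$(k/u)(1+2Pv^2/c^2)\le(1-v^2)+\sqrt3\,v^2 .$$
By convexity, the square of the right side is at most $1+2v^2\le1+v+v^2$.

(ii) Since $u^2-4P^*=(u-c)^2+c^2$, the first claim follows from the definition of $u^*$. The function $0.54K(u)-P^*A$ is concave on $[k,3.98]$. It is positive at both ends, where it is approximately $0.273-0.114$ and $0.539-0.537$.

(iii) The ratio $G'(\lambda)/K(u/\sqrt\lambda)$ is the mean of $g'(z^2)$ under the density proportional to $z^2\exp(-z^2/2\lambda)$ on $(0,u)$. This distribution increases stochastically with $\lambda$, so the ratio is nonincreasing. The second inequality follows, because $K(u/\sqrt\lambda)\ge K(u/\sqrt{\bar\lambda})$.

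For $\lambda\ge1$, the first inequality follows from concavity. For $\lambda<1$, concavity reduces it to the case $\lambda=\lambda_1$. The interval $[G(\lambda_1),G(\lambda_2)]$ has midpoint $G(1)$. By Jensen's inequality, it is therefore enough to show that $(G^{-1})'$ is convex. With $\ell=\ln G'$, this amounts to $\ell''\le2\ell'^2$.

Let $U$ have density proportional to $v^{1/2}\exp(-v)g'(2\lambda v)$, $v>0$. Differentiating
$$G'(\lambda)=C\lambda^{-3/2}\int_0^\infty v^{1/2}g'(v)\exp(-v/2\lambda)\,dv$$
gives
$$\lambda\ell'=EU-\tfrac32,\qquad\lambda^2\ell''=\tfrac32-2EU+\operatorname{Var}U .$$
The ratio of the density of $U$ to the gamma density with shape $3/2$ and the same mean is log-concave. The difference of the two densities thus has signs $-,+,-$. By the cut criterion of Karlin and Novikoff (1963), $U$ is the smaller in the convex order, so $\operatorname{Var}U\le\frac23(EU)^2$. Hence $\ell''\le\frac23\ell'^2$. ∎

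The following lemma deals with the error in the initial intercept. It replaces a shifted normal residual by a centered one of larger variance.

**Lemma 3.** Let $Y\sim N(\nu,\lambda)$ with $\nu\ge0$, and put
$$\alpha=\Pr(|Y|<u),\quad\bar Y=E(Y\mid|Y|<u),\quad W=\alpha\operatorname{Var}(Y\mid|Y|<u)/\lambda .$$
Then $W\le\alpha$ and $0\le\bar Y\le\nu$. Moreover, there is a $\lambda'\ge\lambda+\nu^2$ such that
$$G(\lambda')\le E\chi(Y),\qquad W\ge K(u/\sqrt{\lambda'}),\qquad\alpha\bar Y^2\le W(\lambda'-\lambda).$$

**Proof.** Truncation to an interval reduces a normal variance, so $W\le\alpha$. The bounds on $\bar Y$ follow from $\partial\bar Y/\partial\nu=W/\alpha$. If $\nu=0$, take $\lambda'=\lambda$.

Suppose $\nu>0$, and let $q_1$ and $q_0$ be the quantile functions of $Y^2$ and $Z^2$. For any $h>0$, the logarithm of the ratio of the densities of $Y^2$ and $hZ^2$ at $v$ is an affine function plus $\ln\cosh(\nu\sqrt v/\lambda)$. It is therefore strictly concave. The difference of the densities has signs $-,+,-$, some possibly absent, so the difference of the cdfs can change sign only from $-$ to $+$. As $h$ is arbitrary, $q_1/q_0$ is nonincreasing. Define
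$$\lambda'=\int_0^\alpha q_1\Big/\int_0^\alpha q_0 .$$
Monotonicity of $q_1/q_0$ gives
$$\lambda'\ge EY^2=\lambda+\nu^2,\qquad\lambda'\ge u^2/q_0(\alpha),\qquad\int_0^aq_1\ge\lambda'\int_0^aq_0\quad(a\le\alpha).$$

For $v\le u^2$ and $a=\Pr(Y^2\le v)$, we obtain
$$E(v-Y^2)_+=\int_0^a(v-q_1)\le\int_0^a(v-\lambda'q_0)\le E(v-\lambda'Z^2)_+ .$$
Since $1-\chi(z)=\int_0^{k^2}(v-z^2)_+\{-g''(v)\}\,dv$, it follows that $G(\lambda')\le E\chi(Y)$.

Among intervals of normal probability $\alpha$, the central one has the smallest conditional variance (compare Butler, Davies and Jhun, 1993). Indeed, the variance on $(\Phi^{-1}(h),\Phi^{-1}(h+\alpha))$ is
$$\alpha^{-2}\iint_{0<a<b<\alpha}\{\Phi^{-1}(h+b)-\Phi^{-1}(h+a)\}^2\,da\,db .$$
This is symmetric about $h=(1-\alpha)/2$, and it is convex in $h$ because $(\Phi^{-1})'$ is positive and convex. Hence $W\ge\int_0^\alpha q_0\ge K(u/\sqrt{\lambda'})$. Finally, $\alpha\bar Y^2+\lambda W=\int_0^\alpha q_1\le\lambda'W$. ∎

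**Proof of Theorem 2(a).** Here $\bar s^2=1/\lambda_1$. If $1+|\mathbf t^*|^2<\lambda_2/\lambda_1$, Lemma 1 applies with $m^*=0$ and $s^{*2}=(1+|\mathbf t^*|^2)/\lambda_2$. In view of Theorem 1, it remains to prove that
$$1+|\mathbf T|^2\le\lambda_2/\lambda_1\tag{7}$$
for each $H\in\mathcal H_\varepsilon$ and each $u\in[k,u^*]$.

*Step 1: notation.* Under $H_0$, the initial residual $r$ is a normal variable $Y$ with variance $\lambda=(1+|\mathbf t|^2)/s^2\ge\lambda_1$. By symmetry we may suppose that its mean $\nu$ is nonnegative. We use the notation of Lemma 3. From (1),
$$0\le\frac\varepsilon{1-\varepsilon}E_Q\chi(r)=G(\lambda_2)-E\chi(Y)\le G(\lambda_2)-G(\lambda').\tag{8}$$
Thus $\lambda_1\le\lambda\le\lambda'\le\lambda_2$. Put
$$\tau=\sqrt\lambda,\quad\tau'=\sqrt{\lambda'},\quad\tau_2=\sqrt{\lambda_2},\quad\tau_T=(1+|\mathbf T|^2)^{1/2}/s .$$
Since $s^2\le1/\lambda_1$, (7) will follow from $\tau_T\le\tau_2$.

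*Step 2: combining the two estimating equations.* Let $D$ be the final fitted value minus the initial fitted value, divided by $s$. The final fit is least squares on the retained data, so $E_H[wD^2]<\infty$ and $E_H[wD(r-D)]=0$.

Rejected observations already have $\chi(r)=1$. By (1), the function $h\mapsto E_H[w\chi(r-hD)]$ is therefore minimal at 0, and $E_H[wD\chi'(r)]=0$.

Fix $P\in[0,P^*]$ and put $\zeta=r+P\chi'(r)$. Then $E_H[wD(D-\zeta)]=0$. Since $D(\zeta-D)\le\zeta^2/4$, Lemma 2(i) and (8) give
$$4E_0[wD(D-\zeta)]\le u^2\{G(\lambda_2)-G(\lambda')\}.\tag{9}$$
The contaminating distribution no longer appears.

Let $\bar D$ and $\bar\zeta$ be the means under $H_0$ given $w=1$, and define
$$j=P\,E[(Y-\bar Y)\chi'(Y)]/(\lambda W).$$
Under $H_0$, $D$ is an affine function of $Y$ plus an independent centered normal variable. Using $W\le\alpha$, we get
$$E_0[wD^2]\ge\alpha\bar D^2+W\operatorname{Var}D,\qquad E_0[wD\zeta]=\alpha\bar D\bar\zeta+W(1+j)\operatorname{Cov}(Y,D).$$
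The variable $Y-D$ has variance $\tau_T^2$. If $0\le j\le1$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}D-(1+j)\operatorname{Cov}(Y,D)=\tau_T^2-(1-j)\operatorname{Cov}(Y,Y-D)-j\tau^2\ge(\tau_T-\tau)(\tau_T+j\tau).$$
Since $\bar D^2-\bar D\bar\zeta\ge-\bar\zeta^2/4$, (9) yields
$$4W(\tau_T-\tau)(\tau_T+j\tau)\le\alpha\bar\zeta^2+u^2\{G(\lambda_2)-G(\lambda')\}.$$

Let $\bar\lambda=\max(\lambda',1)$ and $\vartheta=2P^*G'(\bar\lambda)/W$. Lemmas 2 and 3 show that $G'(\bar\lambda)/W\le A/(2K(u))$. Consequently $\vartheta\le0.54$ and
$$u^2\{G(\lambda_2)-G(\lambda')\}\le u^2G'(\bar\lambda)(\lambda_2-\lambda')\le2W(1+\vartheta)(\lambda_2-\lambda').$$
The function $(z-\tau)(z+j\tau)$ increases for $z\ge\tau$. So it suffices to find $P\in[0,P^*]$ with $0\le j\le1$ and
$$\alpha\bar\zeta^2/W+2(1+\vartheta)(\lambda_2-\lambda')\le4(\tau_2-\tau)(\tau_2+j\tau).\tag{10}$$

*Step 3: choice of $P$.* Put $a=\tau_2/\tau'-1\ge0$, $\omega=\tau/\tau'$ and $b=1-\omega$. Let $\Delta$ be the right side of (10) minus the left side, divided by $\lambda'$.

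If $b>1/4$, take $P=0$. Then $j=0$ and $\alpha\bar\zeta^2\le W(\lambda'-\lambda)$, so
$$\Delta\ge2(1-\vartheta)a^2+4a(b-\vartheta)+b(2+b)\ge0.92a^2-1.16a+0.5625>0 .$$

Now let $b\le1/4$, and put $q=E[Y\chi'(Y)]/\lambda$. We have
$$\lambda q=\exp(-\nu^2/2\lambda)\,E[\tau Z\chi'(\tau Z)\cosh(\nu Z/\tau)],$$
$$E\chi'(Y)=\exp(-\nu^2/2\lambda)\,E[\chi'(\tau Z)\sinh(\nu Z/\tau)].$$
Since $\sinh z\le z\cosh z$ for $z\ge0$, it follows that $0\le E\chi'(Y)\le\nu q$. Moreover, $\nu^2/\lambda\le\omega^{-2}-1$, and $\exp((v-1)/2)\le v$ on $[1,2]$. Hence $q\ge2\omega^2G'(\lambda)\ge2\omega^2G'(\bar\lambda)$.

We may therefore take $P=\vartheta\omega^2W/q\le P^*$. From $0\le\bar Y\le\nu$ we get
$$0\le\vartheta(2\omega^2-1)\le\vartheta\omega^2(1-\nu^2/\lambda)\le j\le\vartheta\omega^2<1 .$$
Lemma 3 also gives
$$0\le\sqrt\alpha\,\bar\zeta\le\sqrt\alpha\,\bar Y+\vartheta\omega^2W\nu/\sqrt\alpha\le(1+\vartheta\omega^2)\{W(\lambda'-\lambda)\}^{1/2}.$$
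With $j_0=\vartheta\omega(2\omega^2-1)$, these bounds imply
$$\Delta\ge2(1-\vartheta)a^2+4a(b+j_0-\vartheta)+b\{4(1+j_0)-(1+\vartheta\omega^2)^2(2-b)\}.\tag{11}$$

The right side is concave in $\vartheta$, so we need only check $\vartheta=0$ and $\vartheta=0.54$. At 0 it equals $2a^2+4ab+b(2+b)\ge0$. At 0.54,
$$b+j_0-\vartheta=-b(1.7-3.24b+1.08b^2)\ge-b(1.7-2.97b),$$
and the expression in braces is
$$1.4168-1.7756b+3.9744b^2+0.8424b^3-1.7496b^4+0.2916b^5 .$$
Its first three terms sum to more than 1.2, and the last three have a nonnegative sum for $b\le1/4$. The right side of (11) is thus at least
$$0.92a^2-4ab(1.7-2.97b)+1.2b .$$
This quadratic in $a$ is nonnegative if $b(1.7-2.97b)^2\le0.276$. On $[0,1/4]$, the maximum of $b(1.7-2.97b)^2$ is $4(1.7)^3/(27\cdot2.97)<0.246$. This proves (10), and hence (7). ∎

We return to A1–A4. Let $J=\int_l^u\psi'f\,dz$, and note that $J-K=[\psi f]_l^u>0$. Order symbols in the next two lemmas refer to $\varepsilon\to0$ and are uniform over $\mathcal H_\varepsilon$.

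**Lemma 4.** We have $s=1+O(\varepsilon)$, $m=o(\sqrt\varepsilon)$, and
$$\tfrac12A|\mathbf t|^2\le\varepsilon\{1-E_Q\chi(r)\}+o(\varepsilon),\qquad\tfrac12K(|\mathbf T|^2-|\mathbf t|^2)\le\varepsilon E_Q[wM(r)]+o(\varepsilon).$$

**Proof.** The function $\Gamma$ is twice continuously differentiable, and its Hessian in $(m,\mathbf t)$ at $(0,\mathbf 0,1)$ is $A$ times the identity. Thus $m_s$ is differentiable near 1, and $\Gamma_0'(1)=-E[(e-a_0)\chi'(e)]<0$. By (6),
$$1/2-\varepsilon\le(1-\varepsilon)\Gamma_0(s)\le(1-\varepsilon)\Gamma(m,\mathbf t,s)\le1/2 .$$
Hence $s-1$ and $m_s$ are $O(\varepsilon)$. By compactness, $(m,\mathbf t)$ tends to the unique minimizer $(0,\mathbf 0)$ of $\Gamma(\cdot,\cdot,1)$. The gradient in $(m,\mathbf t)$ vanishes at $(m_s,\mathbf 0)$, so
$$\Gamma(m,\mathbf t,s)-\Gamma_0(s)=\{A/2+o(1)\}\{(m-m_s)^2+|\mathbf t|^2\}.\tag{12}$$
Comparison with $(m_s,\mathbf 0)$ in (1) gives the first inequality and $m=O(\sqrt\varepsilon)$. Since $\chi'$ is bounded, stationarity in the intercept gives $\partial\Gamma/\partial m=O(\varepsilon)$. This derivative equals $A(m-m_s)+o(\sqrt\varepsilon)$, so $m=o(\sqrt\varepsilon)$.

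Write the standardized residual in (4) as $r-D$, where now $D=\delta_0+\delta_1r+\mathbf x^T\mathbf d$. Then $\sigma=s/(1-\delta_1)$ and $\boldsymbol\theta=\mathbf t+\sigma\mathbf d$. The TML-estimate corresponds to the minimizer $\hat\delta$ of the convex function
$$\Lambda(\delta)=E_H[w\{\rho(r-D)-\rho(r)-\beta\ln(1-\delta_1)\}],\qquad\delta=(\delta_0,\delta_1,\mathbf d).$$
Let $\Lambda_0$ be the same expression with $E_0$ in place of $E_H$.

Under $H_0$, the density of $r$ given $\mathbf x$ is $sf(m+\mathbf x^T\mathbf t+sz)$. We expand it about $f(z)$; A1 and A2 supply the domination. Using $E\mathbf x=\mathbf 0$ and $\int_l^u\psi f=\int_l^u(z\psi-\beta)f=0$, we obtain
$$\nabla\Lambda_0(0)=(0,0,K\mathbf t)+o(\sqrt\varepsilon).\tag{13}$$
As $\varepsilon$ and $\delta$ tend to 0, the Hessian of $\Lambda_0$ converges to a block diagonal matrix. Its block for $(\delta_0,\delta_1)$ is positive definite, and its block for $\mathbf d$ is $J$ times the identity.

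At $\delta=h\hat\delta$ with $0<h<1$, the derivative of $\Lambda$ along this ray is nonpositive. Since $D\psi(r-D)\le M(r)$, for small $|\delta|$ this implies
$$(1-\varepsilon)\,\delta^T\nabla\Lambda_0(\delta)\le\varepsilon E_Q[wM(r)]+O(\varepsilon|\delta|).$$
The function $M$ is bounded on $[l,u]$, so this inequality fails at $|\delta|=C\sqrt\varepsilon$ when $C$ is large. Hence $\hat\delta=O(\sqrt\varepsilon)$. Letting $h\to1$ gives
$$K\mathbf t^T\hat{\mathbf d}+J|\hat{\mathbf d}|^2\le\varepsilon E_Q[wM(r)]+o(\varepsilon).$$
The second inequality follows, because $\mathbf T=\mathbf t+\hat{\mathbf d}+o(\sqrt\varepsilon)$ and $J>K$. ∎

**Lemma 5.** Fix a unit vector $\mathbf v$ and finitely many triples $(\pi_i,\xi_i,y_i)$. Let $Q$ put probability $\pi_i$ at $(\xi_i\mathbf v/\sqrt\varepsilon,\,y_i)$. Suppose that
$$V(b)=Ab^2/2+\sum\pi_i\chi(y_i-\xi_ib)$$
has a unique minimizer $b_0$, and that all $r_i=y_i-\xi_ib_0$ lie in $(l,u)$. Then $\mathbf t/\sqrt\varepsilon\to b_0\mathbf v$ and $\mathbf T/\sqrt\varepsilon\to(b_0+d)\mathbf v$, where $d$ is the unique root of
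$$Kb_0+Jd=\sum\pi_i\xi_i\psi(r_i-\xi_id).\tag{14}$$

**Proof.** By Lemma 4, $\mathbf t/\sqrt\varepsilon$ is bounded. Use (12) and compare with the fits $(m_s,\sqrt\varepsilon\,\mathbf b)$ in (1). Every limit point then minimizes $A|\mathbf b|^2/2+\sum\pi_i\chi(y_i-\xi_i\mathbf v^T\mathbf b)$, and so equals $b_0\mathbf v$.

All the outliers are eventually retained. By (13) and the limit of the Hessian, $\Lambda(\sqrt\varepsilon\,\delta)/\varepsilon$ converges locally uniformly to a positive definite form in $(\delta_0,\delta_1)$ plus
$$Kb_0\mathbf v^T\mathbf d+J|\mathbf d|^2/2+\sum\pi_i\{\rho(r_i-\xi_i\mathbf v^T\mathbf d)-\rho(r_i)\}.$$
The bounded minimizers $\hat\delta/\sqrt\varepsilon$ converge to the unique minimizer of this limit, which is $(0,0,d\mathbf v)$. ∎

**Proof of Theorem 3.** Put $b^*=\sqrt{2/A}$. Take a single point in Lemma 5, with $y_1=a_0+\xi b^*$ and $|\xi|$ large. Then $V(b^*)=1$ and $V'(b^*)>0$, so $\min V<1$.

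At a minimizer $b_0$ we therefore have $\chi(r_1)<1$, and hence $b_0-b^*=O(1/|\xi|)$. It follows that $\chi(r_1)\le A(b^{*2}-b_0^2)/2\to0$, so $r_1\to a_0$. The function $V$ is strictly convex on the interval where the residual is near $a_0$, so the minimizer is unique. The equation $Ab_0=\xi\chi'(r_1)$ now gives
$$r_1-a_0=O(1/|\xi|),\qquad b_0=b^*+O(\xi^{-2}).$$

(a) Letting $|\xi|\to\infty$ shows that $\liminf B_S/\sqrt\varepsilon\ge b^*$. Lemma 4 gives the matching upper bound. It also gives
$$\tfrac12A|\mathbf T|^2\le\varepsilon\{1+E_Q[wAM(r)/K-\chi(r)]\}+o(\varepsilon)\le\varepsilon(1+\kappa)+o(\varepsilon).$$

(b) Give $\xi$ the sign of $a_0$. At $d=a_0/(2\xi)$, the left side of (14) remains bounded as $|\xi|\to\infty$, while the right side is asymptotic to $\xi\psi(a_0/2)\to+\infty$. The root of (14) thus exceeds $|a_0|/(2|\xi|)$. Hence $b_0+d>b^*$ for a sufficiently large fixed $|\xi|$.

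(c) By convexity, $(r-z)\psi(z)\le\rho(r)-\rho(z)\le\rho(r)$. Where $\rho\le\eta_0$, we thus have $M\le\rho\le\eta_0\chi$. Elsewhere in $(l,u)$, we have $\chi=1$ and $M\le\max\{M(l),M(u)\}$, since $M$ is convex. So $\kappa=0$, and the claim follows from (a) and Theorem 1. ∎

**Proof of Theorem 2(b).** We use two clusters of outliers: a large one that carries the S-estimate, and a small one near the cut-off that moves the refit.

Since $u>u^*$, there is a $z\in(u^*,u)$ with $(z-c)^2+c^2>4K/A$, where $K=K(u)$. We can then choose $\gamma\in(0,1-c/z)$ such that
$$c^2/2-cz/4+\gamma z^2/4>K/A .\tag{15}$$
Let $F=Ab^*$. For large $N$, put
$$d_N=\frac{Fcz}{4N^2},\quad b_0=b^*-d_N,\quad\pi_2=1-\pi_1=\gamma Fd_N,\quad\xi_1=N,\quad\xi_2=\frac z{2d_N},\quad r_2=z .$$
Let $r_1$ be the root near 0 of $\pi_1N\chi'(r_1)=Ab_0$, and set $y_i=r_i+\xi_ib_0$. Since $\chi''(0)=2/c^2$, we have $Nr_1\to Fc^2/2$. Therefore
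$$V(b_0)=1-Fd_N\{1-c/z-\gamma+o(1)\}<1 .$$

We check that $b_0$ is the unique minimizer of $V$. Let $V_1$ be $V$ without the term of the second cluster. Then $V_1'(b_0)=0$ and $V_1(b_0)<\pi_1$. The localization and convexity argument in the preceding proof shows that $b_0$ is the unique minimizer of $V_1$.

The omitted term equals $\pi_2$ unless $z-k<\xi_2(b-b_0)<z+k$. In that range, Taylor's formula gives
$$V_1(b)-V_1(b_0)\ge\{1+o(1)\}\frac{N^2(z-k)^2}{c^2\xi_2^2}=\{1+o(1)\}Fd_N\frac{(z-k)^2}{cz}>\pi_2,$$
because $(z-k)^2>cz$ for $z>3.96$. Thus $b_0$ is the unique minimizer of $V$, and Lemma 5 applies.

At $d=d_N$, the left side of (14) tends to $FK/A$, and the right side tends to $F(c^2/2-cz/4+\gamma z^2/4)$. By (15), the root of (14) exceeds $d_N$ for a sufficiently large fixed $N$. Hence $\liminf B_T/\sqrt\varepsilon>b^*=\lim B_S/\sqrt\varepsilon$. ∎

## References

- Berrendero J.R., Mendes B.V.M., Tyler D.E., 2007. On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *The Annals of Statistics*, 35(1), 13-40.
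- Berrendero J.R., Zamar R.H., 2001. Maximum bias curves for robust regression with non-elliptical regressors. *The Annals of Statistics*, 29(1), 224-251.
- Butler R.W., Davies P.L., Jhun M., 1993. Asymptotics for the minimum covariance determinant estimator. *The Annals of Statistics*, 21, 1385-1400.
- Gervini D., Yohai V.J., 2002. A class of robust and fully efficient regression estimators. *The Annals of Statistics*, 30(2), 583-616.
- Karlin S., Novikoff A., 1963. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1251-1279.
- Marazzi A., Yohai V.J., 2004. Adaptively truncated maximum likelihood regression with asymmetric errors. *Journal of Statistical Planning and Inference*, 122, 271-291. (Theorem numbers refer to the manuscript of November 2002.)
- Maronna R.A., Martin R.D., Yohai V.J., 2006. Robust statistics: Theory and methods. Wiley, Chichester.
- Maronna R.A., Yohai V.J., 1993. Bias-robust estimates of regression based on projections. *The Annals of Statistics*, 21, 965-990.
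- Maronna R.A., Yohai V.J., 2015. High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. *Computational Statistics and Data Analysis*, 83, 262-274.
- Martin R.D., Yohai V.J., Zamar R.H., 1989. Min-max bias robust regression. *The Annals of Statistics*, 17(4), 1608-1630.
- Rousseeuw P.J., Croux C., 1994. The bias of k-step M-estimators. *Statistics and Probability Letters*, 20, 411-420.
- Rousseeuw P.J., Leroy A.M., 1987. Robust regression and outlier detection. Wiley, New York.
- Rousseeuw P.J., Yohai V.J., 1984. Robust regression by means of S-estimators. In: Robust and Nonlinear Time Series Analysis, Lecture Notes in Statistics, 26, 256-272. Springer, New York.
- Yohai V.J., Zamar R.H., 1997. Optimal locally robust M-estimates of regression. *Journal of Statistical Planning and Inference*, 64, 309-323.
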